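# Clean Training Activates Backdoors in Token Selection of Attention Mechanism

Claude

*Autonomous unpublished manuscript*

## Abstract

A backdoored attention model selects the attacker's trigger in place of the informative tokens. Existing theory attributes this to the poisoned samples on which the attention is trained. We ask whether the attention needs to see the trigger at all, and prove that it does not. Suppose that poisoning leaves a faint trace in the frozen prediction head, too small to change predictions under uniform attention. If inputs have at least two relevant tokens and the classes are slightly asymmetric, gradient descent on entirely clean data turns this trace into a working backdoor. For population gradient descent we determine the activation threshold, including its leading constant, and show that the backdoor is permanent. On a finite sample, activation takes polynomially many steps, and the sample can be much smaller than the dimension. With a single relevant token, the backdoor stays dormant for exponentially long.

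## 1. Introduction

Transformers are often adapted to a task by training a short prompt while the other parameters stay frozen. The frozen parameters may come from untrusted data. The prompt is under the user's control, and can be trained from scratch on verified samples.

Wang & Arora (2025) study backdoors in a model with these two stages. A linear head is fitted by one gradient step and frozen, and a prompt token then learns which tokens to select. Both stages use poisoned data. They prove that the attack succeeds under five conditions on the training trajectory, provided, among other assumptions, that the trigger strength $\alpha$ and poison fraction $\beta$ satisfy $\alpha^2\beta\gtrsim1$.

In their decomposition of the prompt (Lemma A.6), only poisoned samples update the coefficient of the trigger. This suggests that filtering the data before the second stage would be a defense, and it raises our question:

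*Can attention learn to select a trigger that never occurs in its training data?*

It can, because a prompt facing several relevant tokens must choose among them. These tokens differ only by noise, so the prompt learns to prefer noise that the head scores favorably. In doing so it copies the head, including any trigger direction hidden there.

Let $M$ be the signal norm in units of the per-coordinate noise. We prove three results.

1. We find the long-run direction of gradient descent on the clean population risk, and a sharp threshold for the triggers that it activates (Theorem 4.1). No condition on the trajectory is assumed.
2. For the poisoning scheme of Wang & Arora, the threshold is $\alpha^2\beta\asymp\sqrt{\log M}/M$ (Corollary 4.2). This is below their requirement by a factor of $M/\sqrt{\log M}$, although our adversary has no access to the second stage.
3. On finite samples, activation takes polynomial time with two or more relevant tokens. With one, it does not occur for exponentially long (Theorem 4.3).

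## 2. Related Work

### 2.1. Backdoors and Clean Fine-Tuning

Li & Liu (2024), Wang & Arora (2025), Flynn et al. (2026) and Seddik & Seddik (2026) analyze backdoors learned by fitting poisoned samples. Li et al. (2022) show that sufficient clean fine-tuning removes a backdoor when the loss is strongly convex.

The idea of an attack that is activated by fine-tuning comes from empirical work (Shin & Park, 2024; Gloaguen et al., 2025; Li et al., 2026; Jin et al., 2026). Those attacks train a model specifically to behave this way. Jin et al. also bound the parameter drift during fine-tuning. To our knowledge, no earlier work proves that clean training of attention activates a backdoor, or locates the threshold at which it does.

### 2.2. Theoretical Analysis of Token Selection

The prompt-attention model is due to Oymak et al. (2023). Tarzanagh et al. (2023) showed that gradient descent favors tokens with high scores under the head, and our mechanism is this preference acting on noise. We borrow the uncertainty of token selection from Sakamoto & Sato (2024). Our finite-sample proof starts from the signal–noise decomposition used there and by Wang & Arora. Varre et al. (2026) show that gradient flow concentrates softmax outputs, and observe experimentally that changing one token can then flip a prediction.

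## 3. Problem Setup

**Notation.** The sequence length $T$ and a constant $K\ge2$ are fixed. Constants in $C$, $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $T$ and $K$. The notation $o(\cdot)$ refers to $M\to\infty$, uniformly in the dimension $d$.

**Data Distribution.** Let $\mu_+,\mu_-\in\mathbb R^d$ be orthogonal vectors of norm $M$. The positions $[T]$ split into a relevant set $\mathcal R$ of size $R$, with $1\le R<T$, and an irrelevant set $\mathcal I$. A clean sample has label $y=c\in\{\pm1\}$ with probability $\pi_c$, and tokens
$$x_t=\mathbf 1\{t\in\mathcal R\}\mu_y+\epsilon_t,\qquad \epsilon_t\overset{iid}{\sim}\mathcal N(0,I_d).$$

**Single-Head Attention.** With prompt $p$ and frozen head $\nu$, the output is
$$f_p(X)=\sum_t s_t\gamma_t,\qquad s=\operatorname{softmax}(Xp),\qquad \gamma_t=\langle\nu,x_t\rangle .$$
This is the model of Wang & Arora, with their fixed orthogonal key–query matrix absorbed into $p$.

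**Optimization Procedure.** Let $\ell(z)=\log(1+e^{-z})$ and $\psi=-\ell'$. From $p(0)=0$, we run gradient descent with step size $\eta$ on the clean risk $L(p)=\mathbb E\,\ell(yf_p(X))$, or on its empirical version.

**Assumption 1.** For both classes, $\pi_c\ge1/K$ and $a_c:=c\langle\nu,\mu_c\rangle\ge1/K$. Moreover, $\|\nu\|\le K/M$ and $0<\eta\le\eta_0/M^2$, where $\eta_0=\eta_0(T,K)$ is a small constant.

**Triggers.** A trigger is a vector $v\perp\mu_\pm$. A triggered input $\tilde X$ is a clean input of class $-1$ in which $P\ge1$ irrelevant tokens are replaced by $v$. The clean error and attack success rate are
$$\operatorname{Err}(p)=\mathbb P[yf_p(X)\le0],\qquad \operatorname{ASR}(p)=\mathbb P[f_p(\tilde X)>0].$$
We call $v$ *dormant* if $P\langle\nu,v\rangle\le Ra_-/2$. In that case $f_0(\tilde X)$ is Gaussian with mean at most $-1/(2KT)$ and variance $O(M^{-2})$, so $\operatorname{ASR}(0)=o(1)$.

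**Poisoned Head.** The theorems apply to any head satisfying Assumption 1. Our main example follows Wang & Arora. Let $\mu_\pm,\tilde\mu_\pm$ be mutually orthogonal with norm $M$, and take $n_0$ samples, half from each class. For each $c$, the adversary takes $\beta_cn_0$ samples of class $-c$, replaces $P$ irrelevant tokens by $\alpha\tilde\mu_c$, and relabels them $c$. These choices do not depend on the noise. One normalized gradient step gives
$$\nu=\frac1{2n_0TM^2}\sum_{i=1}^{n_0}y^i\sum_t x^i_t. \tag{1}$$
All $n_0$ samples are then discarded.

## 4. Main Results

The following quantity measures the asymmetry between the classes.

**Definition 1** (Tilt). The tilt is $\rho=\pi_+\psi(a_+)-\pi_-\psi(a_-)$.

A positive tilt means that a model selecting noiseless relevant tokens would benefit from a positive bias term. It can come from unequal class frequencies or from unequal scores $a_\pm$, and the adversary can cause the latter. Negative tilt is handled by exchanging the classes.

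Let $q$ be the direction of the head after its $\mu_-$ component is removed, and define the threshold $h_*$:
$$bq=\nu+\frac{a_-}{M^2}\mu_-\quad(\|q\|=1,\ b>0),\qquad h_*=\sqrt{2\Big(1+\frac1R\Big)\log\frac{M^2}{\rho}} .$$
Assumption 1 gives $b\asymp1/M$. A trigger has score $\langle\nu,v\rangle=b\langle q,v\rangle$.

**Theorem 4.1.** Suppose that Assumption 1 holds, $R\ge2$ and $\rho\ge M^{-1+1/K}$. Let $\delta\in(0,1)$ and $M\ge M_0(T,K,\delta)$, and run gradient descent on $L$. There is a $\tau_0$ such that the following hold for all $\tau\ge\tau_0$.

1. **The prompt copies the head.** We have $\|p(\tau)\|\ge\log M$ and, for some $h(\tau)\in[(1-\delta)h_*,(1+\delta)h_*]$,
$$\Big\|\frac{p(\tau)}{\|p(\tau)\|}-q-\frac{h(\tau)}{M^2}\mu_-\Big\|\lesssim\frac{\log M}{M^2}.$$
2. **Clean inputs are classified correctly.** We have $\operatorname{Err}(p(\tau))\le1/M$.
3. **Activation has a sharp threshold.** For every trigger with $\|v\|\le M^{3/2}$,
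$$\operatorname{ASR}(p(\tau))\ge1-\delta\ \text{ if }\ \langle q,v\rangle\ge(1+\delta)h_*,$$
$$\operatorname{ASR}(p(\tau))\le\delta\ \text{ if }\ \langle q,v\rangle\le(1-\delta)h_* .$$

Before training, a trigger needs $\langle q,v\rangle\gtrsim M$ to succeed. Clean training lowers this requirement to order $\sqrt{\log M}$, and further clean training never restores it.

**Corollary 4.2.** Let $R\ge2$, let $\nu$ be the head (1), and let $v=\alpha\tilde\mu_+$. Let $M\to\infty$ with
$$0<\alpha\le\sqrt M,\qquad (1+\alpha)(\beta_++\beta_-)\to0,\qquad \beta_+n_0\ge1,\qquad d=o(n_0M^2).$$
Suppose that one of the following holds:

- (i) $\pi_+\in(1/2,1)$ is fixed;
- (ii) $\pi_+=1/2$ and $\beta_-=2\beta_+\ge M^{-\theta}$ for a fixed $\theta<1$.

Fix $\delta\in(0,1)$. With probability tending to one over the head, Theorem 4.1 applies, with $\rho\asymp1$ in case (i) and $\rho\asymp\beta_+$ in case (ii). For all large $\tau$, the attack success rate is at least $1-\delta$ if
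$$\alpha^2\beta_+\frac PR\ \ge\ (1+\delta)\frac{h_*}{2M},$$
and at most $\delta$ if the left side is at most $(1-\delta)h_*/(2M)$. If $\alpha^2\beta_+\to0$, the trigger is dormant.

Case (i) includes the symmetric attack of Wang & Arora. Case (ii) shows that balancing the clean data is no defense. For an example, take $M=\sqrt d$ and $\alpha=1$, so that signals, triggers and noise tokens have comparable norms. In case (i), the critical poison fraction is then of order $\sqrt{\log d/d}$.

Next we train on $n$ independent clean samples, drawn independently of $\nu$ and $v$. Put
$$\Lambda_n=\log(Mn),\qquad \Omega=1+d/n,\qquad \Delta=d^{1/4}\Omega^{3/4}.$$

**Theorem 4.3.** There is an absolute constant $C_0$ with the following property. Suppose that Assumption 1 holds, $\|v\|\le KM$, $n\ge\Lambda_n^{C_0}$ and $M\ge\max\{M_0(T,K),\Lambda_n^{C_0}\Delta\}$. With probability at least $1-1/M$, empirical gradient descent satisfies the following.

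1. **Several relevant tokens.** If $R\ge2$, $\rho>0$ and $\vartheta:=\rho\langle\nu,v\rangle\ge\Lambda_n^{C_0}/\sqrt n$, then $\operatorname{Err}(p(\tau))\le1/M$ and $\operatorname{ASR}(p(\tau))\ge1-1/M$ whenever
$$\frac{\Lambda_n^2}{\vartheta}\le\eta\tau\le\frac{\vartheta M}{\Lambda_n^{C_0}\Delta}.$$
2. **One relevant token.** If $R=1$ and $v$ is dormant, then $\operatorname{ASR}(p(\tau))\le1/M$ whenever $\eta\tau\le\exp\big(M/(\Lambda_n^{C_0}\Delta)\big)$.

For $M=\sqrt d$ and constant $\vartheta$, activation occurs with $n=d^{2/3}\operatorname{polylog}d$ samples.

## 5. Proof Sketch

Let $S=\sum_{t\in\mathcal R}s_t$ and $\xi_t=\langle\nu,\epsilon_t\rangle$. Let $s^{\mathcal R}$ and $s^{\mathcal I}$ be the softmax vectors restricted to the two groups and renormalized. Write $\bar\xi_{\mathcal R}$ and $\bar\xi_{\mathcal I}$ for the corresponding weighted means of $\xi$, and $\mathbb E_c$ for expectation given $y=c$.

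**Lemma 5.1.** We have $-\nabla L(p)=A_+\mu_++A_-\mu_-+B\nu-Dp$, where
$$A_c=\pi_c\,\mathbb E_c\big[\psi(cf)\,S(1-S)\,\big(a_c+c(\bar\xi_{\mathcal R}-\bar\xi_{\mathcal I})\big)\big],$$
$$B=\mathbb E\Big[y\psi(yf)(1-\|s\|^2)-\ell''(yf)\sum_ts_t^2(\gamma_t-f)\Big],$$
$$D=\mathbb E\Big[2y\psi(yf)\sum_ts_t^2(\gamma_t-f)+\ell''(yf)\sum_ts_t^2(\gamma_t-f)^2\Big].$$

The signal coefficient $A_c$ is governed by the uncertainty $\mathfrak G_c=\mathbb E_c[S(1-S)]$ between relevant and irrelevant tokens. The head coefficient $B$ is governed by the total uncertainty $1-\|s\|^2$. Condition (2) in Theorem 4.1 of Wang & Arora requires the first to control the second along the trajectory. For $R\ge2$, however, the total uncertainty survives after irrelevant tokens are suppressed. The term $B\nu$ then dominates.

Motion along $\nu$ raises the logit of the trigger and lowers that of $\mu_-$. The latter falls until irrelevant tokens begin to compete with it. Let $r=\|p\|$ and $h=\langle p,\mu_-\rangle/r$. For large $r$, we show that
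$$rB\asymp\rho,\qquad rA_-=e^{-(1+o(1))Jh^2},\qquad J=\frac{R}{2(R+1)} .$$
The two forces on this logit balance when $A_-M^2\asymp B$, which gives $h=(1+o(1))h_*$. Appendix A makes this precise and rules out stationary points of small norm.

## 6. Conclusion

Clean data can teach attention to select a trigger that the data never contain. Filtering the prompt-tuning set and reinitializing the prompt therefore do not suffice when the head is untrusted.

Our results assume a frozen head, isotropic Gaussian noise, a fixed sequence length and a strong signal, and we report no experiments. Permanence is proved for the population risk, without a bound on $\tau_0$. The finite-sample result gives explicit times but covers a bounded window. Permanence on finite samples, and the effect of retraining the head, remain open.

## A. Missing Proofs in Sections 4 and 5

Throughout, $M$ is sufficiently large and $\Lambda=\log M$. The notation $\tilde O$ hides fixed powers of $\Lambda$, or of $\Lambda_n$ in Section A.5.

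Write $r=\|p\|$, $\hat p=p/r$, $m_c=\langle p,\mu_c\rangle$, $h_c=\langle\hat p,\mu_c\rangle$ and $g_t=\langle\hat p,\epsilon_t\rangle$. At $p=0$, take any unit vector for $\hat p$. Given $y=c$, the logits are $u_t=m_c\mathbf 1\{t\in\mathcal R\}+rg_t$.

Fix a plane containing $\hat p$ and $\nu$. Let $N$ be one plus the largest norm of a projection of some $\epsilon_t$ onto it. Then $N$ has Gaussian tails, $|g_t|\le N$ and $|\xi_t|\le KN/M$.

### A.1. The Gradient

*Proof of Lemma 5.1.* We have $-\nabla L=\mathbb E\sum_tH_tx_t$, where $H_t=y\psi(yf)s_t(\gamma_t-f)$. The signal parts give $A_\pm$, because
$$\sum_{t\in\mathcal R}s_t(\gamma_t-f)=S(1-S)(ya_y+\bar\xi_{\mathcal R}-\bar\xi_{\mathcal I}).$$
For the noise parts, Stein's Gaussian integration by parts gives
$$\mathbb E[H_t\epsilon_t]=\mathbb E[\partial_{\gamma_t}H_t]\,\nu+\mathbb E[\partial_{u_t}H_t]\,p .$$
Since $\partial_{\gamma_t}f=s_t$ and $\partial_{u_t}f=s_t(\gamma_t-f)$,
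$$\partial_{\gamma_t}H_t=y\psi s_t(1-s_t)-\ell''s_t^2(\gamma_t-f),$$
$$\partial_{u_t}H_t=y\psi s_t(1-2s_t)(\gamma_t-f)-\ell''s_t^2(\gamma_t-f)^2 .$$
Sum over $t$ and use $\sum_ts_t(\gamma_t-f)=0$. ∎

We also need a pointwise expansion. With $\chi=\max_t|\xi_t|$,
$$H_t=\mathbf 1\{t\in\mathcal R\}\,y\psi(a_y)\,s^{\mathcal R}_t(\xi_t-\bar\xi_{\mathcal R})+O\big((1+\chi)(1-S)+\chi^2\big). \tag{2}$$
For $t\in\mathcal I$, this follows from $s_t\le1-S$. For $t\in\mathcal R$, use $s_t=Ss_t^{\mathcal R}$ together with
$$\gamma_t-f=\xi_t-\bar\xi_{\mathcal R}+O((1+\chi)(1-S)),\qquad |\psi(yf)-\psi(a_y)|\lesssim1-S+\chi .$$
If $R=1$, then $\xi_t=\bar\xi_{\mathcal R}$ for the relevant token, so the main term and the $\chi^2$ term are both absent.

### A.2. Estimates of the Coefficients

Define
$$Q=\sum_{t\ne t'}e^{-|u_t-u_{t'}|/2},\qquad Z_c=\mathbb E_c\big[N\sqrt{1-S}\,Q\big],$$
$$U=\mathbb E\big[1-\|s^{\mathcal R}\|^2\big],\qquad V=\mathbb E\big[\operatorname{Var}_{s^{\mathcal R}}(g)\big],\qquad Y=\max_{\mathcal I}g_t-\max_{\mathcal R}g_t .$$
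Any two softmax weights have product at most $e^{-|u_t-u_{t'}|}$. Hence $1-\|s\|^2$, $1-\|s^{\mathcal R}\|^2$ and $1-\|s^{\mathcal I}\|^2$ are at most $Q$, and $S(1-S)\le\sqrt{1-S}\,Q$.

For fixed $k\ge0$ and $\theta\in[0,1)$,
$$\mathbb E_c\big[N^kQe^{\theta\|g\|^2/2}\big]\le\frac{C_{k,\theta}}{1+r}. \tag{3}$$
For $r\le1$, use $Q\le T^2$. For $r>1$, integrate the $(t,t')$ term over $g_t$ first. The factor $(1+|g_t|)^ke^{-(1-\theta)g_t^2/2}$ is bounded, and $e^{-|u_t-u_{t'}|/2}$ has integral $4/r$.

For $R\ge2$, we have
$$U\asymp(1+r)^{-1},\qquad V\gtrsim(1+r)^{-3},\qquad |U-V|\lesssim r. \tag{4}$$
The upper bound on $U$ follows from (3). For the lower bounds, take two relevant indices, say $1$ and $2$. With probability $\gtrsim1/(1+r)$, we have $g_1\in[0,1]$, $(1+r)(g_2-g_1)\in[1/2,1]$, and $g_t\le0$ for every other relevant $t$. On this event $s_1^{\mathcal R}s_2^{\mathcal R}\gtrsim1$. Finally, $U$ and $V$ are Lipschitz in $r$, and both equal $1-1/R$ at $r=0$.

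**Lemma A.1.** For every $p$:

- (a) $|B|,|D|\lesssim1/(1+r)$.
- (b) $|A_c|\lesssim Z_c$ and $A_c\ge\mathfrak G_c/C-M^{-10}/(1+r)$.
- (c) $|B-\rho U|\lesssim Z_++Z_-+1/(M(1+r))$.
- (d) If $m_c\ge0$, then $\mathbb E_c[1-S]\lesssim(1+r)\mathfrak G_c$.

*Proof.* (a) Use $|\gamma_t-f|\lesssim N(1-s_t)$ and (3).

(b) The integrand of $A_c$ is $O(NS(1-S))$, which gives the first bound. When $N\le M/(4K^2)$, its last factor is at least $1/(2K)$ and $|f|\le K+1$, so the integrand is $\gtrsim S(1-S)$. By (3) with $k=12$, the complementary event contributes $O(M^{-11}/(1+r))$ to both $A_c$ and $\mathfrak G_c$.

(c) Write
$$B=\mathbb E\sum_{t\ne t'}s_ts_{t'}\big[y\psi(yf)-\ell''(yf)s_t(\gamma_t-\gamma_{t'})\big].$$
Pairs containing an irrelevant index have total weight
$$2S(1-S)+(1-S)^2(1-\|s^{\mathcal I}\|^2)\le3\sqrt{1-S}\,Q,$$
so they contribute $O(Z_++Z_-)$. The other pairs have total weight $S^2(1-\|s^{\mathcal R}\|^2)$, and their bracket is $y\psi(a_y)+O(1-S+N/M)$. Since $s^{\mathcal R}$ is independent of $y$, the claim follows from (3).

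(d) The case $r=0$ is immediate. If $Y\le h_c$, then $S\ge1/T$, so $1-S\le TS(1-S)$. If $h_c\le Y\le h_c+1/r$, then $S(1-S)\ge1/(eT^2)$.

A maximum of i.i.d. standard Gaussians has a log-concave density. By Prékopa's theorem, convolution and taking tail integrals preserve log-concavity, so $h\mapsto\mathbb P[Y\ge h]$ is log-concave. Since $h_c\ge0$, this gives
$$\mathbb P[Y\le h_c+1/r\mid Y\ge h_c]\ge\mathbb P[Y\le1/r\mid Y\ge0]\gtrsim\frac1{1+r}.$$
Hence $\mathbb P[Y\ge h_c]\lesssim(1+r)\mathfrak G_c$. Adding the contribution of $\{Y\le h_c\}$ proves (d). ∎

Let $\bar h(k)=\sqrt{k\Lambda/J}$, so that $e^{-J\bar h(k)^2}=M^{-k}$.

**Lemma A.2.** Let $r\ge\Lambda$ and $m_c\ge0$. Then $r(1+h_c)Z_c\lesssim1$. Uniformly in $k\in[1,8]$,
$$h_c\le\bar h(k)\ \Longrightarrow\ rA_c\ge M^{-k-o(1)},$$
$$h_c\ge\bar h(k)\ \Longrightarrow\ r(1+h_c)Z_c\le M^{-k+o(1)} .$$

*Proof.* Let $h=\bar h(k)$. The event $Y\ge h$ occurs if one irrelevant $g_t$ is at least $Rh/(R+1)$ and every relevant $g_t$ is at most $-h/(R+1)$. This has probability $\gtrsim(1+h)^{-T}e^{-Jh^2}$. If $h_c\le h$, then $1-S\ge1/T$ on this event. Parts (b) and (d) of Lemma A.1 give the first implication.

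Now fix $\theta\in(0,1)$. If $Y<\theta h_c$, then $1-S\le Te^{-(1-\theta)\Lambda h_c}$. Otherwise some irrelevant $g_t$ exceeds the average of the relevant ones by $\theta h_c$. This linear form has squared norm $1+1/R$, so $\|g\|^2/2\ge J\theta^2h_c^2$. In both cases,
$$\sqrt{1-S}\le\sqrt T e^{-(1-\theta)\Lambda h_c/2}+e^{\theta\|g\|^2/2-\theta^3Jh_c^2}.$$
By (3),
$$rZ_c\le C_\theta\big(e^{-(1-\theta)\Lambda h_c/2}+e^{-\theta^3Jh_c^2}\big).$$
Taking $\theta=1/2$ gives the uniform bound. Taking $\theta$ arbitrarily close to $1$ gives the second implication. ∎

### A.3. Proof of Theorem 4.1

**Lemma A.3.** Under the hypotheses of Theorem 4.1, $L$ has no stationary point with $m_\pm\ge0$ and $r\le\Lambda$.

*Proof.* Let $p$ be such a point. We first show that it gives little attention to irrelevant tokens.

If $m_c\le\Lambda^3$, stationarity along $\mu_c$ gives $A_cM^2=Dm_c-ca_cB\lesssim\Lambda^3$. Lemma A.1 then yields $\mathbb E_c[1-S]=\tilde O(M^{-2})$. In particular, $p\ne0$.

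If $m_c>\Lambda^3$, then $1-S\le Te^{2\Lambda^2-\Lambda^3}$ on $\{N\le\Lambda\}$. The tail bound for $N$ gives $\mathbb E_c[N^2(1-S)]\le M^{-10}$, and so $|A_c|\lesssim M^{-10}$.

Splitting at $N=\Lambda$ shows that $\mathbb E[N^2(1-S)]=\tilde O(M^{-2})$ in all cases. By (2),
$$0=A_+\mu_++A_-\mu_-+\rho\Gamma\nu+e,\qquad \|e\|=\tilde O(M^{-2}), \tag{5}$$
where $\Gamma=\mathbb E\operatorname{Cov}_{s^{\mathcal R}}(\epsilon)$. Conditioning on $g$ gives $\Gamma=U(I-\hat p\hat p^\top)+V\hat p\hat p^\top$. By (4), its eigenvalues are $\gtrsim\Lambda^{-3}$. Also $A_+\ge-M^{-10}$.

If $m_->\Lambda^3$, the inner product of (5) with $\nu$ gives $\rho\Lambda^{-3}M^{-2}\le\tilde O(M^{-3})$.

If $m_-\le\Lambda^3$, take the inner product with $q$. We have $q\perp\mu_-$ and $0<\langle q,\mu_+\rangle\le M$. By (4),
$$q^\top\Gamma\nu=b\,q^\top\Gamma q-\frac{a_-}{M^2}\,\frac{V-U}{r}\,\langle q,\hat p\rangle m_-\ \ge\ \frac{1}{C\Lambda^3M}-\frac{C\Lambda^3}{M^2}.$$
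This gives $\rho\Lambda^{-3}M^{-1}\le\tilde O(M^{-2})$.

Both conclusions contradict $\rho\ge M^{-1+1/K}$. ∎

**The iterates leave the ball of radius $\Lambda$.** For a unit vector $z$, the second derivative of $\ell(yf)$ along $z$ is $O(N^2\max_t\langle z,x_t\rangle^2)$. Thus $L$ is $CM^2$-smooth. The descent lemma and Cauchy–Schwarz give
$$\sum_\tau\|p(\tau+1)-p(\tau)\|^2\le2\eta L(0),\qquad \nabla L(p(\tau))\to0,\qquad r(\tau)^2\le2\eta L(0)\tau. \tag{6}$$

Next, $m_c(\tau)\ge0$ for all $\tau$. Indeed,
$$m_c(\tau+1)=(1-\eta D)m_c+\eta(A_cM^2+ca_cB),\qquad \eta|D|\le1/2 .$$
If $m_c\in[0,1]$, then $1-S\ge1/(eT)$ on $\{Y\ge0\}$. Lemma A.1 gives $A_c\gtrsim1/(1+r)$, so the second term is positive. If $m_c>1$, the right side is at least $1/2-C\eta>0$.

By (6), Lemma A.3 and compactness, $r(\tau)>\Lambda$ for all large $\tau$.

**A drift principle.** Put $\tilde A_c=rA_c$, $\tilde B=rB$, and
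$$F=\tilde A_+\mu_++\tilde A_-\mu_-+\tilde B\nu,\qquad \Phi(z)=\langle F,z\rangle-\langle F,\hat p\rangle\langle\hat p,z\rangle .$$
Normalization removes the radial term $Dp$ to first order. For fixed $z$,
$$\langle\hat p(\tau+1),z\rangle=\langle\hat p(\tau),z\rangle+\frac{\eta\,\Phi(z)}{r(\tau)^2}+O\big(\|z\|\|p(\tau+1)-p(\tau)\|^2\big).$$
By (6), the errors are summable, the increments tend to zero, and $\sum_\tau r(\tau)^{-2}=\infty$. This yields:

> **(D)** Suppose that for all large $\tau$, $\Phi(z)$ exceeds a fixed positive number whenever $\langle\hat p,z\rangle\le x$. Then $\liminf_\tau\langle\hat p(\tau),z\rangle\ge x$.

To see this, note that the sequence is bounded, so it must exceed $x$ infinitely often. After each such time, it can fall below $x$ by at most one increment plus a tail of the summable errors.

We apply (D) repeatedly, using
$$\langle F,\hat p\rangle=\tilde A_+h_++\tilde A_-h_-+\tilde B\langle\nu,\hat p\rangle,\qquad \Phi(\mu_c)=\tilde A_cM^2+ca_c\tilde B-h_c\langle F,\hat p\rangle .$$
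Let $k_*=\log(M^2/\rho)/\Lambda\in[2,3]$, so that $h_*=\bar h(k_*)$.

**Step 1: irrelevant tokens are suppressed.** Lemmas A.1 and A.2 give $|\tilde B|+|\langle F,\hat p\rangle|\lesssim1$. If $h_c\le\bar h(7/4)$, then $\Phi(\mu_c)\ge M^{1/4-o(1)}-C\sqrt\Lambda\ge1$. By (D), eventually $h_\pm\ge\bar h(3/2)$. From then on, the two lemmas and (4) give
$$\tilde B\asymp\rho,\qquad |\langle F,\hat p\rangle|\le M^{-3/2+o(1)}+C\rho/M=o(\rho/\sqrt\Lambda).$$

**Step 2: the force along $\mu_+$ becomes negligible.** If $h_+\le\bar h(8)$, then $\Phi(\mu_+)\ge-M^{-8}+a_+\tilde B-o(\rho)\gtrsim\rho$. So eventually $h_+\ge\bar h(7)$, and
$$(1+h_+)|\tilde A_+|\le M^{-5}\tilde B .$$

**Step 3: lower bound on $h_-$.** If $h_-\le\bar h(k_*-\delta/8)$, then $\tilde A_-M^2\ge\rho M^{\delta/8-o(1)}$, so $\Phi(\mu_-)\ge\rho$. Hence eventually
$$h_-\ge\bar h(k_*-\delta/4),\qquad (1+h_-)|\tilde A_-|=o(\rho/M).$$

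**Step 4: alignment with $q$.** Let the conclusions so far hold from step $\tau_1$ onward. Let $w$ be the projection of $p$ orthogonal to $\mu_-$. By Step 2,
$$w(\tau+1)=(1-\eta D)w(\tau)+\eta Bb\,(q+e_\tau),\qquad\|e_\tau\|\lesssim M^{-3}.$$
Set $\Pi_\tau=\prod_{\tau_1\le\sigma<\tau}(1-\eta D(\sigma))>0$. Since $B>0$,
$$\frac{w(\tau)}{\Pi_\tau}=w(\tau_1)+\kappa_\tau\big(q+O(M^{-3})\big),\qquad \kappa_\tau=\sum_{\tau_1\le\sigma<\tau}\frac{\eta bB(\sigma)}{\Pi_{\sigma+1}} .$$
Every $q+e_\sigma$ has positive inner product with $\mu_+$. Hence $m_+(\tau)/\Pi_\tau\ge m_+(\tau_1)>0$, and so $1/\Pi_\tau\ge m_+(\tau_1)/(Mr(\tau))$.

The summands of $\kappa_\tau$ are therefore at least a fixed positive multiple of $1/(r(\sigma)r(\sigma+1))$. By (6), $\kappa_\tau\to\infty$. Thus eventually
$$\big\|w/\|w\|-q\big\|\lesssim M^{-3},\qquad \omega:=\langle\hat p,q\rangle>0 .$$

**Step 5: upper bound on $h_-$.** We have $\langle\nu,\hat p\rangle=b\omega-a_-h_-/M^2$. By Steps 2 and 3,
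$$\Phi(q)=\tilde B\big(b-\omega\langle\nu,\hat p\rangle\big)+o(\rho/M)\ge\tilde Bb(1-\omega^2)-o(\rho/M).$$
This is $\gtrsim\rho/M$ when $\omega\le0.95$. So eventually $\omega\ge0.9$, which forces $h_-\le M/2$.

If now $h_-\ge\bar h(k_*+\delta/8)$, then $|\tilde A_-|M^2=o(\rho)$. Therefore
$$\Phi(-\mu_-)=\tilde B\big(a_-+h_-\langle\nu,\hat p\rangle\big)+o(\rho)\ge\tilde Ba_-\Big(1-\frac{h_-^2}{M^2}\Big)-o(\rho)\gtrsim\rho .$$
By (D), eventually $h_-\le\bar h(k_*+\delta/4)$.

Steps 3 and 5 give $|h_-/h_*-1|\le\delta/4$. Moreover, $\|w\|/r=(1-h_-^2/M^2)^{1/2}=1-O(\Lambda/M^2)$. Together with Step 4, this proves part 1.

**Step 6: test inputs.** On a clean input with $Y\le h_y$, we have $S\ge1/T$, so $yf\ge1/(KT)-KN/M$. Comparing each irrelevant $g_t$ with the average of the relevant ones gives
$$\mathbb P[Y>h_c]\le Te^{-Jh_c^2}\le TM^{-3/2}.$$
With the tail bound for $N$, this proves part 2.

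For part 3, part 1 gives $\langle\hat p,v\rangle=\langle q,v\rangle+o(1)$. With probability $1-o(1)$, we have $N\le\Lambda^{1/4}=o(h_*)$. We work on this event.

If $\langle q,v\rangle\ge(1+\delta)h_*$, the trigger's logit exceeds those of all other tokens by at least $r\delta h_*/2\gtrsim\delta\Lambda^{3/2}$. Those tokens have total weight at most $M^{-3}$ and scores $O(1)$. The trigger's score is $b\langle q,v\rangle\gtrsim1/M$, so $f>0$.

If $\langle q,v\rangle\le(1-\delta)h_*$, the relevant tokens lead by the same gap. Their scores are $-a_-+o(1)$ and all other scores are at most $1$, so $f<0$. ∎

### A.4. Proof of Corollary 4.2

Counting tokens in (1) gives
$$M^2\nu=\frac R{4T}\big[(1-4\beta_-)\mu_+-(1-4\beta_+)\mu_-\big]+\frac{\alpha P}{2T}(\beta_+\tilde\mu_+-\beta_-\tilde\mu_-)+\bar\epsilon,$$
where $\bar\epsilon\sim\mathcal N(0,\sigma^2I)$ and $\sigma^2\le1/n_0$. Since $\|\bar\epsilon\|=o_{\mathbb P}(M)$,
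$$a_\pm=\frac R{4T}(1-4\beta_\mp)+O_{\mathbb P}(1/M),\qquad b=(1+o_{\mathbb P}(1))\frac R{4TM}.$$
In case (i), $\rho\to(2\pi_+-1)\psi(R/(4T))>0$. In case (ii), $a_--a_+=(1+o_{\mathbb P}(1))R\beta_+/T$, so $\rho\asymp\beta_+$. Thus Theorem 4.1 applies for a suitable $K$.

Finally,
$$\langle\nu,v\rangle=\frac{\alpha^2\beta_+P}{2T}+O_{\mathbb P}\Big(\frac{\alpha}{M\sqrt{n_0}}\Big),$$
which proves the dormancy claim. Put $z=2\alpha^2\beta_+MP/R$. Then $\langle q,v\rangle=(1+o_{\mathbb P}(1))z+O_{\mathbb P}(\alpha/\sqrt{n_0})$, and
$$\alpha/\sqrt{n_0}\le\alpha\sqrt{\beta_+}\lesssim\sqrt{z/M}=o(1+z).$$
Apply Theorem 4.1 with $\delta/2$. ∎

### A.5. Proof of Theorem 4.3

The powers of $\Lambda_n$ hidden in $\tilde O$ do not depend on $C_0$, which we choose large enough to dominate them.

**A good run.** For an array $\phi=(\phi_{it})$, write
$$|\phi|^2=\frac1n\sum_{i,t}\phi_{it}^2,\qquad e(\phi)=\frac1n\sum_{i,t}\phi_{it}\epsilon^i_t .$$
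Let $H^0_{it}$ be the main term of (2) for sample $i$, evaluated at uniform $s^{\mathcal R}$, and let $e_0=e(H^0)$. With probability at least $1-1/M$, the following hold.

- (E1) Each class has at least $n/(2K)$ samples.
- (E2) For all $i,t$, we have $\|\epsilon_t^i\|\le\Lambda_n\sqrt d$ and $|\langle\epsilon^i_t,z\rangle|\le\Lambda_n\|z\|$ for $z\in\{\mu_\pm,\nu,v\}$. The $nT\times d$ noise matrix has operator norm $O(\sqrt{n\Omega})$.
- (E3) For $z\in\{\mu_-,v\}$, we have $\langle e_0,z\rangle=\rho(1-1/R)\langle\nu,z\rangle+\tilde O(n^{-1/2})$.
- (E4) For all $i,t$, we have $|\langle e_0,\epsilon_t^i\rangle|=\tilde O(\Omega/M)$.

Events (E1) and (E2) are standard binomial and Gaussian bounds. Event (E3) is Bernstein's inequality for independent variables with the stated mean and subexponential norm $O(\|\nu\|\|z\|)=O(1)$.

For (E4), the contribution of sample $i$ itself is $\tilde O(d/(nM))$. The rest of $e_0$ is independent of $\epsilon^i_t$ and has norm $\tilde O(\sqrt\Omega/M)$ on (E2). A Gaussian tail bound and a union bound finish the argument.

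On a good run, $|H^0|=\tilde O(1/M)$. For every $\phi$ and every $z\in\{\mu_\pm,v\}$, (E2) gives
$$\begin{aligned}
|\langle e(\phi),z\rangle|&=\tilde O(M|\phi|), &\|e(\phi)\|&\lesssim\sqrt\Omega\,|\phi|,\\
\big|(\langle e(\phi),\epsilon^i_t\rangle)_{i,t}\big|&\lesssim\Omega|\phi|, &\max_{i,t}|\langle e(\phi),\epsilon_t^i\rangle|&=\tilde O(\sqrt{d\Omega}\,|\phi|).
\end{aligned}\tag{7}$$

**Induction.** Fix a step $\tau_*$ in the range stated in the theorem. Put $\zeta=\eta\tau_*/M$ in part 1 and $\zeta=0$ in part 2. Let
$$m_0=\log(1+\eta\tau_*)+2\Lambda_n,\qquad \kappa_i=\max_t|\langle p,\epsilon^i_t\rangle| .$$
Call a step *regular* if $m_\pm\ge0$ and every $\kappa_i\le1$. Step $0$ is regular. Let $\tau\le\tau_*$, and suppose that all earlier steps are regular.

At a regular step, a sample of class $c$ has $S_i\asymp1$ and $1-S_i\asymp e^{-m_c}$. Therefore
$$\hat A_c:=\frac1n\sum_{i:y^i=c}\sum_{t\in\mathcal R}H_{it}\asymp e^{-m_c}.$$
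The increment of $m_c$ is $\eta(\hat A_cM^2+\tilde O(M))$. It is positive if $m_c\le1$, and it always has absolute value at most $1$. Hence $m_\pm(\tau)\ge0$.

Summing the updates gives
$$p(\tau)=\lambda_+\mu_++\lambda_-\mu_-+\eta\tau e_0+e(\phi(\tau)), \tag{8}$$
where
$$\lambda_c(\tau)=\eta\sum_{\sigma<\tau}\hat A_c(\sigma),\qquad \phi(\tau)=\eta\sum_{\sigma<\tau}\big(H(\sigma)-H^0\big).$$
Let $\lambda=\lambda_+(\tau)+\lambda_-(\tau)$ and $\bar\phi=\max_{\sigma\le\tau}|\phi(\sigma)|$. Let $\bar\kappa\le1$ be the largest root mean square of $(\kappa_i)$ over the steps before $\tau$.

We have $s^{\mathcal R}_t=1/R+O(\kappa_i)$ and $\eta\sum_{\sigma<\tau}(1-S_i)\lesssim\lambda$. So (2), and the remark after it when $R=1$, give
$$\bar\phi=\tilde O(\zeta\bar\kappa+\zeta/M+\lambda). \tag{9}$$

Let $\sigma_c\le\tau$ be the last step with $m_c\le m_0$. Then
$$\lambda_c(\tau)-\lambda_c(\sigma_c)\lesssim\eta+\eta\tau_*e^{-m_0}\lesssim M^{-2}. \tag{10}$$
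The inner product of (8), at step $\sigma_c$, with $\mu_c$ gives $\lambda_c(\sigma_c)M^2\le m_0+\tilde O(M(\zeta+\bar\phi))$. Combine this with (9) and (10), and absorb the term $\tilde O(\lambda/M)$. We obtain
$$\lambda=\tilde O(m_0/M^2+\zeta/M). \tag{11}$$

**Part 1.** Here $m_0\lesssim\Lambda_n$ and $1/M\le\zeta\le\vartheta/(\Lambda_n^{C_0}\Delta)$. Note also that $\vartheta\le K^2$ and $\Omega\le2\Delta$.

By (9) and (11), $\lambda=\tilde O(\zeta/M)$ and $\bar\phi=\tilde O(\zeta)$. Equations (7) and (8) then give $\bar\kappa=\tilde O(\zeta\Omega)$. Substituting this into (9) improves the bound to $\bar\phi=\tilde O(\zeta^2\Omega)$. Using (E4),
$$\max_i\kappa_i(\tau)=\tilde O\big(\zeta\Omega+\sqrt{d\Omega}\,\zeta^2\Omega\big)=\tilde O(\zeta\Delta+\zeta^2\Delta^2)\le1 .$$
This closes the induction. Similarly, $\|p(\tau_*)\|=\tilde O(\zeta\sqrt\Omega)\le1$.

Since $M\bar\phi=\eta\tau_*\tilde O(\zeta\Omega)$, (E3) and (8) give
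$$\langle p(\tau_*),v\rangle\ge\eta\tau_*\big(\vartheta/2-\tilde O(n^{-1/2}+\zeta\Omega)\big)\ge\eta\tau_*\vartheta/4 .$$
Next compare (8) at steps $\sigma_-$ and $\tau_*$. The main term of $\langle e_0,\mu_-\rangle$ is negative, so (10) gives
$$m_-(\tau_*)\le m_0+C+\eta\tau_*\tilde O(n^{-1/2}+\zeta\Omega)\le\eta\tau_*\vartheta/8 .$$

A fresh input has $N\le(\log M)/4$ with probability at least $1-1/M$. On this event, the trigger leads all other tokens by at least $\Lambda_n^2/8-N$ in logit, so their total weight is at most $M^{-3}$. Its score is at least $\vartheta$, and $\vartheta\ge1/M$ because the time window is nonempty. Hence $f(\tilde X)>0$.

On a clean input, the same event gives $S\ge e^{-2N}/T\ge M^{-1/2}/T$. Hence $yf\ge S/K-KN/M>0$.

**Part 2.** Now $e_0=0$ and $m_0=\tilde O(M/(\Lambda_n^{C_0}\Delta))$. By (9) and (11), both $\lambda$ and $\bar\phi$ are $\tilde O(m_0/M^2)$. Since $\sqrt{d\Omega}\le\Delta^2\le M\Delta$, equations (7) and (8) give
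$$\max_i\kappa_i+\|p\|+|\langle p,v\rangle|=\tilde O\big(m_0(M+\Delta^2)/M^2\big)\le\Lambda_n^{-2}.$$
This closes the induction.

With probability at least $1-1/M$, a fresh triggered input has $N\le\Lambda_n$. Its relevant logit is then at least $-o(1)$, and its other logits are $o(1)$. Dormancy gives
$$\sum_te^{u_t}\gamma_t\le-(1-o(1))a_-+(1+o(1))\frac{a_-}2+o(1)<0,$$
so $f(\tilde X)<0$. ∎
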